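\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\g}{\mathsf g}
\newcommand{\one}{\mathbf 1}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\roman*),leftmargin=.4in}

\title{Implicit Regularization in Nonlinear Models:\\Fixed Features and Bregman Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on a square loss selects one interpolant among many. For some architectures this choice minimizes a data-independent regularizer, and it has been open which models have this property. We give a local classification for real-analytic models whose parameter gradients span at least three dimensions, under any analytic preconditioner. The model may be nonlinear in both parameters and input. The regularizer must single out the trained parameters but need not be continuous. One instance of our normal form is a decomposition of softmax routing dynamics into gradient advantage and covariance. Example weights have no effect on the interpolant exactly when, in suitable coordinates, each example acts through a fixed feature and a dilation. A regularizer exists exactly when the model is a single unit $\sigma_x(\ip{b(x)}{w}+a(x)\Phi(w))$ and the training metric is a pointwise multiple of $\nabla^2\Phi$. Consequently, a network with a trainable affine output layer has a regularizer for some preconditioner only if its predictors locally fill a linear space. An explicit rational neuron is insensitive to example weights and yet has no regularizer.
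\end{abstract}

\noindent\textbf{Keywords:} implicit regularization, gradient flow, feature learning, importance weighting, mirror flow

\section{Introduction}

An overparameterized model fits its training data in many ways, and the optimizer decides among them. For linear regression, diagonal linear networks, and a few related models, gradient flow returns the interpolant that minimizes an explicit function \cite{gunasekar2018,woodworth2020,azulay2021,li2022}. For a single ReLU neuron, no nontrivial function of this kind exists \cite{vardi2021}. Azulay et al.\ \cite{azulay2021} identify as an open question when such a characterization is possible and what form it takes.

We study this question without fixing an architecture. An \emph{implicit regularizer} is a function of the parameters whose unique minimizer among the interpolants is the output of training, for every dataset. It may depend on the initialization. Its existence implies that example weights are \emph{inert}: repeating an example preserves the set of interpolants, so it cannot change the output. Three questions follow. Which models have inert weights? Which of them have a regularizer? Can a network acquire one through a different parameterization or preconditioner?

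An example of the structure we study is the normal-velocity decomposition of Xu, Deng, and Zeng \cite[Proposition~5.1]{xu2026}. For gradient flow on softmax logits, they split the velocity of a probability $p_j$ into a covariance term and a relative gradient advantage, the latter carrying an extra factor $p_j$. Let $g$ be the probability gradient, $\bar g=\ip pg$, and $\Lambda=\sum_kp_k^2(g_k-\bar g)$. Regrouping their identity so that the covariance runs over all experts gives
\begin{equation}\label{eq:router}
 \dot p_j=p_j\Lambda+p_j^2(\bar g-g_j),
 \qquad
 \frac{d}{dt}\frac1{p_j}=(g_j-\bar g)-\Lambda\,\frac1{p_j}.
\end{equation}
In reciprocal coordinates the advantage is a translation and the covariance is a dilation. We look, in an arbitrary model, for coordinates $z$ in which training on inputs $x_i$ takes the form
\begin{equation}\label{eq:form}
 \dot z=\sum_iu_i(t)\,\phi(x_i)+\lambda(t)\,z,
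\end{equation}
with features $\phi(x)$ that do not move. Whatever the scalars $u_i$ and $\lambda$ are, $z(t)$ then remains in the span of $z(0)$ and the training features. We show that this mechanism is necessary for an implicit regularizer, and we determine what else is needed.

\paragraph{Main results}
Let $f(\theta,x)$ be real-analytic, with parameter gradients spanning $n\geq3$ dimensions. Weights are locally inert if and only if the decomposition \eqref{eq:form} holds, with $z$ a system of homogeneous coordinates. It suffices to test one duplication in datasets of two examples (Section~\ref{sec:weights}).

Our main result classifies the models with a regularizer (Section~\ref{sec:main}). Suppose that a set of initializations of positive measure admits one. Then locally, on each $n$-dimensional manifold explored by training, there are coordinates $w$ and a strictly convex $\Phi$ with
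\begin{equation}\label{eq:unit}
 f(\theta,x)=\sigma_x\bigl(\ip{b(x)}{w}+a(x)\Phi(w)\bigr),
 \qquad
 \g=\mu\,\nabla^2\Phi(w).
\end{equation}
Here $\sigma_x$ is a monotone link, $\g$ is the training metric, and $\mu$ is a positive function. Conversely, \eqref{eq:unit} makes the Bregman divergence of $\Phi$ a regularizer.

The first identity in \eqref{eq:unit} does not involve the metric. For networks with a trainable affine output layer, it forces the predictors to fill an open part of a linear space. Perceptrons with a nonpolynomial analytic activation and softmax mixtures of experts therefore have no regularizer at almost every initialization, under every analytic preconditioner (Section~\ref{sec:networks}). Section~\ref{sec:examples} shows that inert weights alone do not imply a regularizer.

\subsection{Related work}

\paragraph{Mirror flows and time warping}
Mirror flow on a linear model selects a Bregman projection \cite{gunasekar2018}, and several reparameterized linear models reduce to this case \cite{woodworth2020}. Li et al.\ \cite{li2022} give a sufficient and a weaker necessary Lie-bracket condition for such a reduction. Azulay et al.\ \cite{azulay2021} allow a state-dependent time change, which Vega et al.\ \cite{vega2026} analyze for singular potentials. Conformally Hessian flows, including flows on the simplex, appear in \cite{kainth2022}. These works derive regularizers from a given structure. We derive the structure, including the form of the predictor, from the existence of a regularizer.

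\paragraph{Impossibility results}
Norms do not explain matrix factorization \cite{razin2020,li2021}. Vardi and Shamir \cite{vardi2021} exclude all nontrivial functions for small ReLU networks under Euclidean gradient flow. They allow tied minimizers and use a nonsmooth activation, so their theorem is not a special case of ours. Our obstruction applies to whole classes of architectures and to all analytic metrics.

\paragraph{Example weights}
Importance weights often have little effect on interpolating models \cite{byrd2019}. Zhai et al.\ \cite{zhai2023} prove this for linear models and for wide networks near their linearization. Theorem~\ref{thm:weights} identifies the models for which the local effect is exactly zero.

\paragraph{Webs and revealed preference}
Two classical ideas enter the proofs. Families of curves that are pairwise tangent to surfaces form a quadrilateral web. Apart from one exceptional configuration, such webs consist of pencils of lines; this goes back to Bol in a planar form and to Damiano in higher dimension \cite{blaschke1938,damiano1983,pirio2022}. The implication (ii)$\Rightarrow$(iii) in Theorem~\ref{thm:weights} is a version of that fact. We prove it directly because we need analytic dependence on inputs and leaves. The passage from nonintegrability to a cycle of strict preferences comes from consumer theory \cite{houthakker1950,hurwicz1979}. The new step is to make the initialization the center of an additional pencil, on which the regularizer imposes integrability.

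\section{Problem setup and preliminaries}

\subsection{Analytic models and implicit regularizers}

Let $\Theta\subseteq\R^D$ and $\cX\subseteq\R^d$ be connected open sets, and let $f:\Theta\times\cX\to\R$ be real-analytic. Let $\g$ be an analytic Riemannian metric on $\Theta$. The Euclidean metric gives ordinary gradient flow; other choices describe data-independent preconditioners and changes of coordinates. We reserve $\ip\cdot\cdot$ for the Euclidean inner product.

Write $f_x=f(\cdot,x)$ and call its $\g$-gradient $X_x$ the \emph{tangent feature} of $x$. A vector field $X$ acts on functions by differentiation, $e^{tX}$ is its flow, and $[X,Y]=XY-YX$. Set
\[
 H_\theta=\spn\{X_x(\theta):x\in\cX\},\qquad n=\max_\theta\dim H_\theta .
\]
The number $n$ does not depend on $\g$. We assume $n\geq3$ throughout. A point is \emph{regular} if $\dim H_\theta=n$. We repeatedly use that a nonzero analytic function on a connected open set has a null, nowhere dense zero set. In particular, almost every point is regular.

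A dataset $S$ is a finite list of pairs $(x_i,y_i)$, with repetitions allowed. Its interpolants form the set $I_S=\{\theta:f_{x_i}(\theta)=y_i\text{ for all }i\}$, and gradient flow is
\begin{equation}\label{eq:flow}
 \dot\theta=-\sum_i\bigl(f_{x_i}(\theta)-y_i\bigr)X_{x_i}(\theta).
\end{equation}
A \emph{patch} is a pair of nonempty open sets $N\subseteq\Theta$ and $\cX_0\subseteq\cX$. It is a patch \emph{at} $\theta$ if $\theta\in N$. A \emph{run} in the patch is a solution of \eqref{eq:flow} that uses inputs in $\cX_0$, stays in $N$, and converges to a point of $N\cap I_S$. That point is its \emph{output}.

We say that $\theta_0$ \emph{admits a regularizer on} $\cX_0$ if there are a neighborhood $N$ of $\theta_0$ and a function $R:N\to\R\cup\{+\infty\}$ such that every run from $\theta_0$ in $(N,\cX_0)$ outputs the unique minimizer of $R$ on $N\cap I_S$. No regularity of $R$, or of its dependence on $\theta_0$, is assumed. The property passes to smaller patches, so any obstruction to it also excludes global regularizers.

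If $H$ is involutive near a regular point, the Frobenius theorem gives analytic coordinates onto a product of two convex sets, whose $n$-dimensional slices are tangent to $H$. We call such a neighborhood a \emph{box} and its slices \emph{leaves}. A run in a box stays on one leaf. When $n=D$, a box is a single leaf. On a box, differential forms and $d$ are taken along leaves. Primitives are normalized to vanish on a fixed transversal, so they are analytic on the whole box.

\subsection{General position, convergence, and integrating factors}

Inputs are in \emph{general position} at a regular point if any $n$ or fewer of their tangent features are linearly independent there.

\begin{lemma}[General position]\label{lem:general}
A proper subspace of $H_\theta$ contains $X_x(\theta)$ only for a closed, nowhere dense set of inputs. At a regular point, a finite family in general position can be extended by an input from any nonempty open set.
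\end{lemma}

\begin{proof}
A nonzero functional on $H_\theta$ that annihilates the subspace gives a nonzero analytic function of $x$. Extending a family requires avoiding finitely many proper subspaces.
\end{proof}

\begin{lemma}[Local convergence]\label{lem:converge}
Suppose $X_{x_1},\dots,X_{x_m}$ are independent at $\theta_0$, and fix the multiplicity of each example. There are $C,\gamma>0$ such that, for all nearby inputs and all sufficiently small initial residuals $r(0)$, the flow from $\theta_0$ satisfies $\|r(t)\|\leq Ce^{-\gamma t}\|r(0)\|$ and has length at most $C\|r(0)\|$. It therefore converges to an interpolant.
\end{lemma}

\begin{proof}
Let $\Omega$ be the diagonal matrix of multiplicities and $K(\theta)$ the Gram matrix of the tangent features. The residuals $r_i=f_{x_i}-y_i$ satisfy $\dot r=-K(\theta)\Omega r$. On a small ball $K$ is uniformly positive definite, so $r^\top\Omega r$ decays exponentially while the flow remains there. The speed is $O(\|r\|)$. Integration gives the length bound, which prevents exit when $r(0)$ is small.
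\end{proof}

\begin{lemma}[Common integrating factor]\label{lem:factor}
Let $P\mapsto\omega_P$ be a linear map from a finite-dimensional space to analytic one-forms on a box. Suppose the forms span the cotangent space of the leaf at every point, and $\omega_P\wedge d\omega_P=0$ for all $P$. Then there is an analytic $\mu>0$ such that every $\omega_P/\mu$ is exact.
\end{lemma}

\begin{proof}
Since $n\geq3$, a two-form whose wedge with every covector vanishes is zero. Polarization gives
\[
 \omega_P\wedge d\omega_Q+\omega_Q\wedge d\omega_P=0 .
\]
Hence $d\omega_Q$ vanishes at every point where $\omega_Q$ does. Near a given point, choose members $\omega_1,\dots,\omega_n$ that form a coframe, and write $d\omega_i=\alpha_i\wedge\omega_i$. The polarized identity reads $(\alpha_i-\alpha_j)\wedge\omega_i\wedge\omega_j=0$. Thus the $k$th component of $\alpha_i$ is the same for all $i\neq k$. These components define a form $\alpha$ with $d\omega_i=\alpha\wedge\omega_i$ for all $i$.

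At any point, $\omega_P$ differs from a constant combination of the $\omega_i$ by a member that vanishes there. Hence $d\omega_P=\alpha\wedge\omega_P$ for every $P$. This determines $\alpha$ uniquely, so it is analytic on the box. Applying $d$ gives $d\alpha\wedge\omega_P=0$, and therefore $d\alpha=0$. With $\alpha=d\log\mu$, each $\omega_P/\mu$ is closed and hence exact.
\end{proof}

\section{Example weights and fixed features}\label{sec:weights}

Duplicating one example changes the output at second order by a Lie bracket. We compute this response and then show that its vanishing forces the decomposition \eqref{eq:form}.

\subsection{Second-order response to duplication}

\begin{proposition}[Duplication detects the bracket]\label{prop:duplicate}
Write $X_i=X_{x_i}$, and suppose $X_1,X_2,[X_1,X_2]$ are independent at $\theta_0$. There are labels arbitrarily close to the initial predictions for which repeating the first example changes the output from $\theta_0$.
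\end{proposition}

\begin{proof}
Let $K$ be the $2\times2$ Gram matrix at $\theta_0$. Negating $f_{x_2}$ and its label does not change the flow, so assume $K_{12}\geq0$. Choose a linear complement of $X_1(\theta_0),X_2(\theta_0)$ that contains the bracket. With $\xi$ in this complement, use the coordinates
\[
 (s_1,s_2,\xi)\longmapsto e^{s_1X_1}e^{s_2X_2}(\theta_0+\xi).
\]
Let $\psi$ be a linear function of $\xi$ equal to one on the bracket. We have $X_1=\partial_{s_1}$ everywhere and $X_2=\partial_{s_2}$ on $\{s_1=0\}$. Since $X_1X_2\psi=[X_1,X_2]\psi$ equals one at $\theta_0$,
\[
 X_1\psi=0,\qquad X_2\psi=s_1+O(\|\theta-\theta_0\|^2).
\]

Take labels $y_i=f_{x_i}(\theta_0)+\delta(K\one)_i$ and multiplicities $\Omega=\operatorname{diag}(m,1)$, where $m\in\{1,2\}$. Let $\dot v=-\Omega Kv$ with $v(0)=\one$. By Lemma~\ref{lem:converge}, the flow stays within $O(\delta)$ of $\theta_0$, and $\dot r=-K\Omega r+O(\delta^2e^{-\gamma t})$. After decreasing $\gamma$, variation of constants gives $r=-\delta Kv+O(\delta^2e^{-\gamma t})$. Thus $\dot\theta=u_1X_1+u_2X_2$ with
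\[
 u=-\delta\dot v+O(\delta^2e^{-\gamma t}),\qquad s_1=\delta(1-v_1)+O(\delta^2).
\]
It follows that
\[
 \psi(\theta_\infty)=-\delta^2\int_0^\infty(1-v_1)\dot v_2\,dt+O(\delta^3)
 =\frac{\delta^2}2\Bigl(1+\int_0^\infty\det(v,\dot v)\,dt\Bigr)+O(\delta^3).
\]
Both $v$ and $\dot v$ solve the same linear equation, so their determinant decays at rate $\operatorname{tr}(\Omega K)$. The last integral therefore equals
\[
 \frac{m(K_{11}+K_{12})-(K_{12}+K_{22})}{mK_{11}+K_{22}} .
\]
This is strictly increasing in $m$, so the two outputs differ for all small $\delta>0$.
\end{proof}

\subsection{Feature--dilation decomposition}

The model has \emph{fixed features} on a patch $(N,\cX_0)$ if $N$ is a box and there is an analytic map $\zeta:N\to\R^n$, a chart on each leaf, such that
\begin{equation}\label{eq:fixed}
 X_x\zeta=\rho_x\,\bigl(b(x)+a(x)\zeta\bigr)\neq0,\qquad x\in\cX_0 .
\end{equation}
Here $\rho_x>0$, $a(x)\in\R$, and $b(x)\in\R^n$ are analytic on $N\times\cX_0$, and $a(x),b(x)$ are constant along each leaf.

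\begin{theorem}[Inert weights are equivalent to fixed features]\label{thm:weights}
The following are equivalent.
\begin{enumerate}
\item There is a patch such that, for all $\theta_0\in N$, all $x_1,x_2\in\cX_0$ with independent tangent features at $\theta_0$, and all labels sufficiently close to the initial predictions, repeating the first example leaves the output unchanged.
\item $X_x\wedge X_{x'}\wedge[X_x,X_{x'}]=0$ on $\Theta$ for all $x,x'\in\cX$.
\item Every regular point has a patch with fixed features, and its input set can be chosen inside any given nonempty open set.
\item Whenever $X_{x_1},\dots,X_{x_m}$ are independent at $\theta_0$, there is a neighborhood $U$ of $\theta_0$ with the following property. For any labels, all paths $\dot\theta=\sum_iu_i(t)X_{x_i}$ from $\theta_0$, with locally integrable $u_i$, that stay in $U$ and converge to an interpolant in $U$ have the same limit.
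\end{enumerate}
\end{theorem}

Statement (iv) covers time-dependent weights, curricula, and changes of loss.

\begin{proof}
Under (i), Proposition~\ref{prop:duplicate} gives the identity in (ii) on a patch, and analyticity extends it. Under (ii), the span of $X_{x_1},\dots,X_{x_m}$ is involutive near $\theta_0$. The paths in (iv) then stay on one slice of a Frobenius chart. The Gram matrix is nonsingular, so $(f_{x_1},\dots,f_{x_m})$ is injective on a small slice. This proves (iv), which implies (i) by Lemma~\ref{lem:converge}.

The bracket of the fields $b+a\zeta$ and $\bar b+\bar a\zeta$ is $\bar a(b+a\zeta)-a(\bar b+\bar a\zeta)$. The identity in (ii) is unaffected by multiplying fields by nonvanishing functions. Thus (iii) implies (ii) on a patch, and hence everywhere.

It remains to derive (iii) from (ii). Fix a regular $\theta_*$ and inputs $x_0,\dots,x_n$ in general position there. Their features span $H$ nearby, so $H$ is involutive. We work in a box at $\theta_*$, shrinking it when necessary.

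\emph{Step 1: logit coordinates.}
Multiply the fields $X_{x_i}$ by nonvanishing analytic functions to obtain $Z_0,\dots,Z_n$ with $\sum_iZ_i=0$. Up to scale, this is their only linear relation. By (ii), we may write $[Z_i,Z_j]=\alpha_{ij}Z_j-\alpha_{ji}Z_i$. Summing over $j\neq i$ gives
\[
 0=\sum_{j\neq i}\alpha_{ij}Z_j-\Bigl(\sum_{j\neq i}\alpha_{ji}\Bigr)Z_i .
\]
Hence $\alpha_{ij}=\alpha_i$ does not depend on $j$. Let $\eta_1,\dots,\eta_n$ be the coframe dual to $Z_1,\dots,Z_n$, and put $\alpha=\sum_{i\geq1}\alpha_i\eta_i$. Then $d\eta_k=-\alpha\wedge\eta_k$. Lemma~\ref{lem:factor} gives $\eta_k=\mu\,du_k$ for functions $u_1,\dots,u_n$ that vanish on a transversal through $\theta_*$.

Write $u_j=q_j-q_0$ with $q\in\R^{n+1}$. Each leaf is thereby identified with a neighborhood of zero in the logit space $\R^{n+1}/\R\one$, and $X_{x_i}$ is parallel to $\partial_i=\partial/\partial q_i$ for $i=0,\dots,n$. We regard functions on a leaf as functions on a cube around $0\in\R^{n+1}$ that are annihilated by $\sum_i\partial_i$.

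\emph{Step 2: one further input.}
By Lemma~\ref{lem:general}, any given open set of inputs contains a ball $\cX_0$ such that $x_0,\dots,x_n,x$ are in general position throughout a smaller box, for every $x\in\cX_0$. Fix such an $x$ and a leaf, and put $Y_{jk}=X_x(q_j-q_k)$. For $j\neq k$ this function has no zeros, since otherwise $X_x$ would lie in the span of the other $n-1$ coordinate fields.

By (ii), $[\partial_i,X_x]=\beta_iX_x+\gamma_i\partial_i$ for analytic $\beta_i,\gamma_i$. Applying this to $q_j-q_k$ gives
\[
 \partial_i\log|Y_{jk}|=\beta_i,\qquad i\notin\{j,k\}.
\]
There are at least four indices, so any two indices $i,l$ avoid some pair $j,k$. Hence $\partial_l\beta_i=\partial_i\beta_l$, and $\beta_i=\partial_iB$ for a function $B$ on the cube with $B(0)=0$. The function $e^{-B}Y_{jk}$ depends only on $(q_j,q_k)$. Since $Y_{jk}=Y_{jl}-Y_{kl}$, its derivative in $q_j$ is independent of $k$ and so depends only on $q_j$. Consequently,
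\[
 e^{-B}Y_{jk}=v_j(q_j)-v_k(q_k)
\]
for functions $v_j$ of one variable, normalized by $v_0(0)=0$.

Applying $\sum_i\partial_i$ gives $v_j'-v_k'=\kappa(v_j-v_k)$, where $\kappa=-\sum_i\beta_i$. Thus $\kappa$ depends only on $(q_0,q_1)$ and also only on $(q_2,q_3)$, so it is constant. The functions $v_j'-\kappa v_j$ then agree and depend on different variables. They equal a constant $a$, and
\begin{equation}\label{eq:vj}
 v_j'=\kappa v_j+a,\qquad v_j(s)=b_je^{\kappa s}+a\,\frac{e^{\kappa s}-1}{\kappa}.
\end{equation}
The numbers $b_0=0,b_1,\dots,b_n$ are distinct. Quotients by $\kappa$ are extended analytically to $\kappa=0$. All these quantities depend analytically on $x$ and on the leaf.

\emph{Step 3: the exponent does not depend on the input.}
Let $x,\bar x\in\cX_0$ have independent features at $q=0$, and mark quantities belonging to $\bar x$ by bars. Suppose $\kappa\neq\bar\kappa$; by symmetry, assume $\kappa\neq0$. The fields $\sum_j\partial_j$, $\sum_jv_j\partial_j$, and $\sum_j\bar v_j\partial_j$ span the preimage of the involutive distribution $\spn(X_x,X_{\bar x})$, so their span is involutive. By \eqref{eq:vj}, the bracket of the last two has components
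\[
 (\bar\kappa-\kappa)v_j\bar v_j+\bar av_j-a\bar v_j .
\]
For each $q$ near zero, there are therefore unique $A,\bar A,C$ with
\[
 (v_j-A)(\bar v_j-\bar A)=C,\qquad j=0,\dots,n .
\]
At $q=0$ the $v_j$ are distinct and so are the $\bar v_j$, which forces $C\neq0$. The points $(v_j,\bar v_j)$ then lie on a hyperbola. No three are collinear, so any three determine $A,\bar A,C$.

Choose $j$ with $\kappa b_j+a\neq0$ and vary only $q_j$. At least three points stay fixed, so $A,\bar A,C$ do not change. Thus $(v_j(s)-A)(\bar v_j(s)-\bar A)=C$ for small $s$, and hence for all complex $s$. The first factor is a constant plus a nonzero multiple of $e^{\kappa s}$. It has no complex zero, so the constant vanishes. The second factor is then a nonzero multiple of $e^{-\kappa s}$, and $\bar\kappa=-\kappa$.

In every case $\bar\kappa^2=\kappa^2$. For fixed $x$ this holds on a dense set of $\bar x\in\cX_0$. By continuity and connectedness, $\kappa$ is constant on $\cX_0$.

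\emph{Step 4: the decomposition.}
Set $\zeta_j=(1-e^{-\kappa u_j})/\kappa$ for $j=1,\dots,n$. Evaluating at $q=(0,u)$ and using \eqref{eq:vj}, we obtain
\[
 X_x\zeta_j=e^{-\kappa u_j}Y_{j0}=e^{B}e^{-\kappa u_j}v_j(u_j)=e^{B}(b_j+a\zeta_j).
\]
This is \eqref{eq:fixed}.
\end{proof}

It is convenient to write \eqref{eq:fixed} in homogeneous coordinates. On a leaf, put
\[
 z=(1,\zeta)\in\R^{n+1},\qquad \phi(x)=(-a(x),b(x))\in\R^{n+1}.
\]
For $P=(P_0,\dots,P_n)\in\R^{n+1}$, define a field $Y_P$ and a one-form $\omega_P$ on the leaf by
\begin{equation}\label{eq:pencil}
 Y_Pz=P-P_0z,\qquad \omega_P=\g(Y_P,\cdot).
\end{equation}
The linear map $P\mapsto Y_P(\theta)$ is onto $H_\theta$ and has kernel $\R z(\theta)$. Equation \eqref{eq:fixed} becomes $X_x=\rho_xY_{\phi(x)}$, so training has the form \eqref{eq:form}. The integral curves of $Y_P$ form the pencil of projective lines through $P$.

\section{Classification of models with an implicit regularizer}\label{sec:main}

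The pencil centered at a feature $\phi(x)$ is orthogonal to the level sets of $f_x$. We show that a regularizer forces the pencil centered at the initialization to be orthogonal to hypersurfaces as well. Varying the initialization extends this property to every pencil, which determines the model.

\subsection{Preference cycles and integrability}

\begin{lemma}[Bracket-generating comparisons]\label{lem:cycle}
Let $U$ be a connected open subset of $\R^n$. For $k=1,\dots,m$, let $\gamma_k(\theta,t)$ be smooth near $U\times\{0\}$, with $\gamma_k(\theta,0)=\theta$. Suppose the fields $T_k=\partial_t\gamma_k(\cdot,0)$ and their iterated brackets span $\R^n$ at every point. If a function $R$ on $U$ satisfies $R(\theta)\leq R(\gamma_k(\theta,t))$ whenever both sides are defined, then $R$ is constant.
\end{lemma}

\begin{proof}
Fix $p,p'\in U$. For bracket-generating fields, some composition
\[
 E(t)=e^{t_lT_{k_l}}\cdots e^{t_1T_{k_1}}p
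\]
has rank $n$ at some $t$ \cite{krener1974}, and any two points are joined by a composition of flows \cite{chow1939}. Appending flows preserves the rank. We may therefore assume that $E$ is a submersion at a point $\bar t$ with $E(\bar t)=p'$. Let $\iota$ be a smooth right inverse of $E$ on a small closed ball centered at $p'$.

Replace each flow $e^{t_jT_{k_j}}$ by $L$ successive moves $\gamma_{k_j}(\cdot,t_j/L)$, and call the resulting map $E_L$. Each move differs from an Euler step by $O(L^{-2})$, so $E_L\to E$ uniformly near $\bar t$. For large $L$, the continuous map $\xi\mapsto p'+\xi-E_L(\iota(\xi))$ sends the ball into itself. At a Brouwer fixed point, $E_L(\iota(\xi))=p'$. Finitely many moves thus lead from $p$ to $p'$, and $R(p)\leq R(p')$. Exchanging the points proves the claim.
\end{proof}

\begin{proposition}[A regularizer makes the initial pencil integrable]\label{prop:initial}
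Suppose the model has fixed features on $(N,\cX_0)$, with $\cX_0$ connected, and $\theta_0\in N$ admits a regularizer on $\cX_0$. Put $z_0=z(\theta_0)$. Then $\omega_{z_0}\wedge d\omega_{z_0}=0$ on the leaf $M$ through $\theta_0$.
\end{proposition}

\begin{proof}
\emph{Step 1: inputs on nearby hyperplanes.}
By Lemma~\ref{lem:general}, no hyperplane of $\R^{n+1}$ containing $0$ and $z_0$ contains $\phi(x)$ for an open set of inputs. We claim that there are $x_1,\dots,x_{n-1}\in\cX_0$ such that, for each $i$, some first partial derivative satisfies
\begin{equation}\label{eq:transverse}
 \det\bigl(z_0,\phi(x_1),\dots,\phi(x_{n-1}),\partial\phi(x_i)\bigr)\neq0 .
\end{equation}
Fix $x_2,\dots,x_{n-1}$ with $z_0,\phi(x_2),\dots,\phi(x_{n-1})$ independent, and project $\phi$ to the two-dimensional quotient by their span. If \eqref{eq:transverse} failed for $i=1$ and all $x_1$, the projection would have locally constant direction wherever it is nonzero. This would place $\phi$ in an excluded hyperplane on an open set. By analyticity and symmetry, each of the $n-1$ conditions holds on a dense open set of tuples, which proves the claim.

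Let $\bar\nu$ be a nonzero normal to $\spn(z_0,\phi(x_1),\dots,\phi(x_{n-1}))$. By \eqref{eq:transverse} and the implicit function theorem, there are smooth inputs $x_i(\nu)$, for $\nu$ in a neighborhood $\mathcal V$ of $\bar\nu$ in $z_0^\perp$, such that $x_i(\bar\nu)=x_i$ and $\phi(x_i(\nu))\perp\nu$.

\emph{Step 2: datasets with a prescribed output.}
Let $\Pi_\nu=\{\theta\in M:\ip\nu{z(\theta)}=0\}$, a hypersurface through $\theta_0$. By \eqref{eq:pencil},
\begin{equation}\label{eq:invariant}
 Y_P\ip\nu z=\ip\nu P-P_0\ip\nu z .
\end{equation}
Hence the fields $X_{x_i(\nu)}$ are tangent to $\Pi_\nu$, and near $\theta_0$ they span its tangent space. Their Gram matrix is nonsingular, so
\[
 \Xi_\nu=\bigl(f_{x_1(\nu)},\dots,f_{x_{n-1}(\nu)},\ip\nu z\bigr)
\]
is a chart on a fixed neighborhood of $\theta_0$ in $M$, after shrinking $\mathcal V$. Take this neighborhood inside the domain of the regularizer $R$.

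Let $\theta\in\Pi_\nu$ be close to $\theta_0$, and train from $\theta_0$ on the examples $(x_i(\nu),f_{x_i(\nu)}(\theta))$. By Lemma~\ref{lem:converge}, the flow stays in the chart and converges to an interpolant, uniformly in $\nu$. It also stays in $\Pi_\nu$. Its output has the same $\Xi_\nu$-coordinates as $\theta$ and therefore equals $\theta$. The curve
\[
 \gamma_\nu(\theta,t)=\Xi_\nu^{-1}\bigl(\Xi_\nu(\theta)+te_n\bigr)
\]
consists of interpolants of this dataset. Thus, for a fixed $t_0>0$,
\begin{equation}\label{eq:prefer}
 R(\theta)<R(\gamma_\nu(\theta,t)),\qquad 0<|t|<t_0 .
\end{equation}
The initial tangent of the curve is $\g$-orthogonal to every $X_{x_i(\nu)}$. It is therefore a nonzero multiple of the gradient of $\ip\nu z$ on $M$.

\emph{Step 3: integrability.}
Choose $\theta_1\in\Pi_{\bar\nu}\setminus\{\theta_0\}$ close to $\theta_0$. For $\theta$ near $\theta_1$, the space $\{z_0,z(\theta)\}^\perp$ has dimension $n-1$, and at $\theta_1$ it contains $\bar\nu$. It therefore has a smooth basis $\nu_1(\theta),\dots,\nu_{n-1}(\theta)$ in $\mathcal V$. Put $\gamma_k(\theta,t)=\gamma_{\nu_k(\theta)}(\theta,t)$, with initial tangents $T_k$.

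For $\nu\perp z(\theta)$, equation \eqref{eq:invariant} gives $Y_P\ip\nu z=\ip\nu P$ at $\theta$. Hence the $T_k$ are independent and $\g$-orthogonal to $Y_{z_0}\neq0$, so they span $\ker\omega_{z_0}$. If $\omega_{z_0}\wedge d\omega_{z_0}$ were nonzero at a point near $\theta_1$, some bracket $[T_k,T_l]$ would leave this kernel there. Lemma~\ref{lem:cycle} would make $R$ constant on an open subset of $M$, contrary to \eqref{eq:prefer}. The three-form thus vanishes near $\theta_1$, and by analyticity on $M$.
\end{proof}

\subsection{Bregman units}

The model is a \emph{Bregman unit} on a patch $(N,\cX_0)$ if $N$ is a box and, on each leaf, \eqref{eq:unit} holds for all $x\in\cX_0$. Here $w$ is an analytic chart onto a convex set, $\Phi$ is analytic with $\nabla^2\Phi\succ0$, $\mu>0$, and $\sigma_x$ is analytic on an interval with $\sigma_x'>0$. The coefficients $a(x),b(x)$ and the functions $\Phi,\sigma_x$ may depend on the leaf. Write
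\[
 D_\Phi(w,w')=\Phi(w)-\Phi(w')-\ip{\nabla\Phi(w')}{w-w'} .
\]

\begin{theorem}[Implicit regularizers exist exactly for Bregman units]\label{thm:main}
For a regular point $\theta_*$, the following are equivalent.
\begin{enumerate}
\item For some nonempty open $\cX_0$, the initializations that admit a regularizer on $\cX_0$ have positive outer measure in every neighborhood of $\theta_*$.
\item The model is a Bregman unit on a patch at $\theta_*$.
\item There is a patch $(N,\cX_0)$ at $\theta_*$ such that every $\theta_0\in N$ admits a regularizer on $\cX_0$.
\end{enumerate}
Under \textup{(ii)}, one may take $R=D_\Phi(w,w(\theta_0))$ on the leaf of $\theta_0$ and $R=+\infty$ elsewhere.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i).

Assume (i). Repeating an example does not change $I_S$. Proposition~\ref{prop:duplicate} and Lemma~\ref{lem:converge} therefore give $X_x\wedge X_{x'}\wedge[X_x,X_{x'}]=0$ at every initialization that admits a regularizer, for all $x,x'\in\cX_0$. These initializations form a non-null set, so the identity holds everywhere. By Theorem~\ref{thm:weights}, the model has fixed features on a patch at $\theta_*$ whose input set is a ball inside $\cX_0$.

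Proposition~\ref{prop:initial} applies to a non-null set of $\theta_0$ in this box. The coefficients of $\omega_{z(\theta_0)}\wedge d\omega_{z(\theta_0)}$, evaluated on the leaf of $\theta_0$, are analytic in $\theta_0$ and in the coordinates along the leaf. They consequently vanish for every $\theta_0$. On each leaf, $\omega_P\wedge d\omega_P$ is a homogeneous quadratic polynomial in $P$, and the nonzero multiples of the vectors $z(\theta_0)$ fill an open set. Hence
\[
 \omega_P\wedge d\omega_P=0\qquad\text{for all }P\in\R^{n+1}.
\]
Lemma~\ref{lem:factor} gives analytic $\mu>0$ and $\Sigma=(\Sigma_0,\dots,\Sigma_n)$ with $\omega_P=\mu\,d\ip P\Sigma$.

The forms $\omega_P$ with $P_0=0$ span the cotangent space, so $w=(\Sigma_1,\dots,\Sigma_n)$ is a local chart on each leaf. Write $\Sigma_0=-\Phi(w)$. Since $\omega_{z(\theta)}$ vanishes at $\theta$, we have $d\Sigma_0+\ip\zeta{dw}=0$, that is, $\zeta=\nabla\Phi(w)$. A vector $v$ tangent to a leaf equals $Y_P$ for $P=(0,v\zeta)$. Therefore
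\[
 \g(v,v')=\mu\ip{v\zeta}{v'w}=\mu\ip{\nabla^2\Phi(w)\,vw}{v'w}.
\]
This is the metric identity in \eqref{eq:unit}, and it shows that $\nabla^2\Phi\succ0$. Along each leaf,
\[
 df_x=\rho_x\omega_{\phi(x)}=\rho_x\mu\;d\bigl(\ip{b(x)}w+a(x)\Phi(w)\bigr)\neq0 .
\]
The function in parentheses can thus serve as a local coordinate, and $f_x$ is an analytic function of that coordinate alone, with positive derivative. The inverse function theorem applies uniformly to nearby leaves and inputs. Shrinking the patch, with $w$ ranging over a ball, proves (ii).

Now assume (ii). On the leaf of $\theta_0$, put
\[
 z=(1,\nabla\Phi(w)),\qquad \Sigma=(-\Phi(w),w),\qquad \phi(x)=(-a(x),b(x)).
\]
By \eqref{eq:unit}, $X_xz=\mu^{-1}\sigma_x'\,(\phi(x)+a(x)z)$, so every run has the form \eqref{eq:form}. Let $V$ be the span of its features $\phi(x_i)$. Modulo $V$, the vector $z(t)$ is a positive multiple of $z_0=z(\theta_0)$. Since $\R_{\geq0}z_0+V$ is closed, the output satisfies $z(\theta_\infty)\in cz_0+V$ for some $c\geq0$.

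Let $\theta\neq\theta_\infty$ be another interpolant on the leaf. The links are injective, so $\Sigma(\theta_\infty)-\Sigma(\theta)\perp V$. With $R=D_\Phi(w,w(\theta_0))=\ip{z_0}{\Sigma(\theta_0)-\Sigma}$, we obtain
\[
 0<D_\Phi\bigl(w(\theta),w(\theta_\infty)\bigr)
 =\ip{z(\theta_\infty)}{\Sigma(\theta_\infty)-\Sigma(\theta)}
 =c\,\bigl(R(\theta)-R(\theta_\infty)\bigr).
\]
Hence $R(\theta)>R(\theta_\infty)$. This proves (iii) and the last assertion.
\end{proof}

The dilation in \eqref{eq:form} enters the last display only through the scalar $c$. It changes the trajectory without changing the ranking of the interpolants.

\section{Networks with a trainable output layer}\label{sec:networks}

Consider an analytic model on $\R^m\times\Theta'$, with $\Theta'$ connected and open, of the form
\begin{equation}\label{eq:network}
 f(\theta,x)=\ip c{h(\vartheta,x)},\qquad \theta=(c,\vartheta),\qquad \ip e{h}\equiv1,
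\end{equation}
for a fixed $e\in\R^m$. The last condition says that the output layer can add a constant. It holds when there is an output bias, and also when $h$ is a vector of routing probabilities.

Let $\cL$ be the linear span of all predictors $f(\theta,\cdot)$. Near a regular point the predictors form an $n$-dimensional manifold, so $\dim\cL\geq n$. Equality means that this manifold is open in a fixed linear space.

\begin{theorem}[Only linear function classes have regularizers]\label{thm:network}
Let $f$ have the form \eqref{eq:network}.
\begin{enumerate}
\item If $\dim\cL>n$, then for every analytic metric on a connected open set of parameters, almost every initialization admits no regularizer on any nonempty open set of inputs.
\item If $\dim\cL=n$, then near each regular point there is an analytic metric for which every initialization admits a regularizer.
\end{enumerate}
\end{theorem}

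The assumption $n\geq3$ is automatic in (i). Indeed, the span of the parameter derivatives of $f(\theta,\cdot)$ contains $1$ and $f(\theta,\cdot)$. If $n\leq2$, either all predictors are constant, or the plane spanned by these two functions is locally independent of $\theta$. In both cases $\dim\cL=n$.

\begin{proof}
For (ii), write $f=\ip{w(\theta)}{b(x)}$ in a basis of $\cL$. The map $w$ is a submersion at regular points. Complete it to a chart and use the Euclidean metric of that chart. This gives \eqref{eq:unit} with $a=0$ and $\Phi=\|w\|^2/2$.

Suppose (i) fails. Both the input set and the regular set have countable bases, so condition (i) of Theorem~\ref{thm:main} holds at some regular $\theta_*$. The model is then a Bregman unit on a patch at $\theta_*$.

Choose inputs with independent features and put $G=(f_{x_1},\dots,f_{x_n})$. Near $\theta_*$, every $f_x$ is constant on the fibers of $G$, and $G$ is a local chart on the leaf through $\theta_*$. Extend $w$ from this leaf to be constant on fibers. With $\tau_x=\sigma_x^{-1}$, we obtain on a neighborhood of $\theta_*$
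\begin{equation}\label{eq:finite}
 \tau_x(f_x)\in\mathcal A:=\spn\{w_1,\dots,w_n,\Phi(w)\},\qquad x\in\cX_0 .
\end{equation}

\emph{Step 1: the inverse links are polynomials.}
Fix a nearby $\vartheta$ for which $h(\vartheta,\cdot)$ is nonconstant; one exists because $n>1$. Take $n+2$ inputs in $\cX_0$ with distinct vectors $h_i=h(\vartheta,x_i)$. These vectors are pairwise nonparallel because $\ip e{h_i}=1$. By \eqref{eq:finite}, there is a nontrivial relation
\[
 \sum_i\lambda_i\,\tau_{x_i}(\ip c{h_i})=0
\]
on an open set of $c$. We use the standard elimination of ridge functions \cite{diaconis1984}. Choose $i$ with $\lambda_i\neq0$. For each $j\neq i$, differentiate in a direction orthogonal to $h_j$ but not to $h_i$. This leaves $\tau_{x_i}^{(n+1)}=0$.

The inputs for which $\tau_x$ is not a polynomial of degree at most $n$ therefore lie in at most $n+1$ level sets of $h(\vartheta,\cdot)$. These sets are nowhere dense. Hence some degree $k\geq1$ occurs on a set $\cX_1$ whose closure has interior.

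\emph{Step 2: the predictors span at most $n+1$ dimensions.}
Call the \emph{rank} of a function of $(\theta,x)$ the dimension spanned by its sections in either variable. It is determined by the vanishing of minors. For an analytic function, it is therefore unchanged by restricting $\theta$ to an open set and $x$ to $\cX_1$.

Extracting the part of degree $k$ in $c$ is linear, and it sends $\tau_x(f_x)$ to a nonzero multiple of $f_x^k$ for $x\in\cX_1$. By \eqref{eq:finite}, $f^k$ has rank at most $n+1$. Let $\mathcal W$ be the span of the functions $f(\theta,\cdot)^k$. Replacing $c$ by $c+te$ shows that $(f(\theta,\cdot)+t)^k\in\mathcal W$ for all $t$. Thus $f(\theta,\cdot)^j\in\mathcal W$ for $0\leq j\leq k$. In particular $\cL\subseteq\mathcal W$. Since $\dim\cL>n$, we conclude that $\cL=\mathcal W$ has dimension $n+1$.

\emph{Step 3: the case $k=1$.}
The functions $f_x$ with $x\in\cX_1$ lie in $\R+\mathcal A$. They span $n+1$ dimensions, and their span contains no nonzero constant because they are linear in $c$. Together with the constants, they therefore span $\R+\mathcal A$. Along the line $c+te$, every $f_x$ is affine with slope one. Hence $w$ and $\Phi(w)$ are affine in $t$, and $w$ is nonconstant. This contradicts $\nabla^2\Phi\succ0$.

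\emph{Step 4: the case $k\geq2$.}
Now $f(\theta,\cdot)^2\in\cL$ for every $\theta$. Let $\cL^2$ be the span of products of two elements of $\cL$. It contains $\cL$, because $1\in\cL$. Fix an input and a graded monomial order, and choose a basis $\ell_0,\dots,\ell_n$ of $\cL$ whose lowest Taylor monomials at that input increase strictly. The products
\[
 \ell_0\ell_0,\ \ell_0\ell_1,\ \dots,\ \ell_0\ell_n,\ \ell_1\ell_n,\ \dots,\ \ell_n\ell_n
\]
have distinct lowest monomials, so $\dim\cL^2\geq2n+1$. There are thus two independent functionals $\chi_1,\chi_2$ on $\cL^2$ that vanish on $\cL$. Squares span $\cL^2$, so $\ell\mapsto\chi_i(\ell^2)$ are independent quadratic forms on $\cL$.

Both forms vanish on the predictors near $\theta_*$, which form a hypersurface in $\cL$. If the forms had no common factor, their common zero set would have codimension at least two. They therefore share a linear factor, and their common zero set is the union of a hyperplane and a subspace of codimension two. An open set of parameters then has its predictors in that hyperplane. By analyticity all predictors lie there, contradicting the definition of $\cL$.
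\end{proof}

\begin{corollary}[Perceptrons and mixtures of experts]\label{cor:networks}
The conclusion of Theorem~\ref{thm:network}\textup{(i)} holds for the following scalar-output models:
\begin{enumerate}
\item fully connected networks with biases, at least one hidden layer, arbitrary widths, and a nonpolynomial activation that is analytic on $\R$;
\item softmax mixtures of at least two experts, with an affine router and trainable constant or affine experts.
\end{enumerate}
\end{corollary}

\begin{proof}
Both have the form \eqref{eq:network}, so it suffices to show that $\dim\cL=\infty$. A finite-dimensional $\cL$ would be closed under pointwise limits. It would then contain $\sigma(\ip vx+\beta)$ for all $v,\beta$ and some nonpolynomial analytic $\sigma$. In (i), $\sigma$ is the activation: use one unit per layer and let the upper layers approximate the identity. In (ii), $\sigma$ is the logistic function: give one expert output one, and give the others output zero and logit zero. Differentiating in $v$ at zero, with a suitable $\beta$ for each order, would put every monomial in $\cL$.
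\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Softmax routing and radial units}

Let $f(q,x)=\ip xp$ with $p=\operatorname{Softmax}(q)$, where $x\in\R^m$ lists the outputs of $m\geq4$ fixed experts. Use the Euclidean metric on logits. The leaves are the level sets of $\sum_jq_j$. Let $\Gamma=(\prod_jp_j)^{1/m}$. Equation \eqref{eq:router} gives
\[
 \frac d{dt}\log\Gamma=\Lambda,\qquad \frac d{dt}\frac{\Gamma}{p_j}=\Gamma\,(g_j-\bar g).
\]
Thus the covariance is a total derivative. For $\Phi(p)=-m\Gamma$ on the simplex, the second identity reads $\frac d{dt}\nabla\Phi(p)=-\Gamma g$ modulo $\one$, for every $g$. Hence $\g=\Gamma^{-1}\nabla^2\Phi$ on each leaf, and the router is a Bregman unit with $w=p$. From uniform logits, a run selects the interpolating mixture with the largest product of probabilities. By Corollary~\ref{cor:networks}, no such description survives when the router depends on the input and the experts are trained.

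The radial unit $f(w,x)=\exp(-\|w-x\|^2/2)$, with the Euclidean metric, is a Bregman unit with $\Phi=\|w\|^2/2$, $a=-1$, and $b(x)=x$. Its dilation term is nonzero, and its regularizer is the squared distance to the initialization.

\subsection{Inert weights without a regularizer}

\begin{proposition}[A rational neuron separates the two classes]\label{prop:rational}
Let $f=c_0+c_1/(x-s)$, with $x>1$ and $s<1$. Near $(c_0,c_1,s)=(0,1,0)$, use the metric
\[
 \g=\begin{pmatrix}2&0&c_1^2\\0&c_1&\xi\\c_1^2&\xi&2c_1^2\end{pmatrix},
 \qquad \xi=c_1(c_0+2s).
\]
All statements of Theorem~\ref{thm:weights} hold, but almost every initialization admits no regularizer.
\end{proposition}

\begin{proof}
The matrix is positive definite at $(0,1,0)$, and hence on a ball around it. Put
\[
 \zeta=\bigl(\xi,\ \tfrac12c_1^2+s\xi,\ 2c_0+sc_1^2+s^2\xi\bigr).
\]
The rows of $\g$, viewed as one-forms, are
\[
 d\zeta_3-2s\,d\zeta_2+s^2d\zeta_1,\qquad d\zeta_2-s\,d\zeta_1,\qquad c_1\,d\zeta_1 .
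\]
Thus $\zeta$ is a local chart. The field $Y$ with $Y\zeta=(1,x,x^2)$ satisfies
\[
 \g Y=\bigl((x-s)^2,\ x-s,\ c_1\bigr)=(x-s)^2\,df_x .
\]
Hence $X_x\zeta=(x-s)^{-2}(1,x,x^2)$, so $n=3$ and \eqref{eq:fixed} holds. The functions $1/(x-s)$ are linearly independent for distinct $s$. Therefore $\dim\cL=\infty$, and Theorem~\ref{thm:network} applies.
\end{proof}

For this model the local output is determined by the initialization and the examples, whatever their weights or order. No single ranking of the parameters accounts for these outputs across datasets.

\section{Discussion and conclusions}

The advantage--covariance decomposition of a softmax router is an instance of a general normal form. An analytic model is locally insensitive to example weights exactly when every example acts through a fixed feature and a dilation. A regularizer imposes one more integrability condition, which reduces the model to a single unit and allows the regularizer to be taken as a Bregman divergence. With a trainable affine output layer, only locally linear function classes remain, under any analytic preconditioner.

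The classification is local and concerns exact selection under the square loss. It does not address approximate regularizers, vanishing initialization, or margin maximization. It requires $n\geq3$ and a unique minimizer in parameter space. A regularizer with a unique minimizing predictor is covered whenever $H$ is involutive, in particular when $n=D$, because the predictor then determines the point on a leaf. We have not classified regularizers with ties, or predictor-space regularizers when $H$ is not involutive.

\end{document}
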